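\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\rank}{rank}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}

\title{\textbf{Memory--Query Tradeoffs for Simulation}\\[5pt]
\large under Smooth Changes of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

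\begin{document}
\maketitle

\begin{abstract}
Let $\chi$ be a known smooth change of variables, and let $f$ be accessible through scalar queries to its derivatives. By a result of Castro Mar\'in, the first $m$ derivatives of $f\circ\chi$ at a point $b$ cost exactly $m$ queries when every response can be stored. We study the cost when only $S$ real numbers are carried from one output to the next, for adaptive procedures that are continuous on some open set of inputs. Suppose that some derivative of $\chi$ of order at least two is nonzero at $b$, and let $d+1$ be the least such order. If the outputs are produced in increasing order and $m\ge6(2S+d)$, we prove that at least $m+m^2/(48(2S+d))$ queries are necessary, whereas $m+m^2/(2(S+1))$ always suffice. Thus the cost has order $m+m^2/(S+1)$ for each such change, and the count $m$ requires memory linear in $m$. For the exponential and the integer powers, we find this cost exactly for all $m$ and $S$. If the outputs may be produced in any order, the cost still has order $m+m^2/(S+1)$ when $\chi$ is also analytic. Without analyticity, we prove in that case a lower bound of order $m^{1+\delta(\varepsilon)}$, with $\delta(\varepsilon)>0$, for $S\le m^{1-\varepsilon}$.
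\end{abstract}

\section{Introduction}

A procedure that needs the same datum twice can either keep it or ask for it again. A count of distinct queries assumes that keeping it is free. When storage is limited, the number of queries depends on how far the acquired information can be compressed. We study this dependence for the derivatives of a composite function.

Castro Mar\'in~\cite{castro} determines the number of queries to $f$ needed to reproduce queries to $g=f\circ\chi$, where $\chi$ is a known smooth diffeomorphism. His optimal simulation stores every response~\cite[Lemma 6.1 and Theorems 8.8--8.9]{castro}. Leaving aside the order zero, it obtains $g'(b),\ldots,g^{(m)}(b)$ with $m$ queries, whatever the change~\cite[Corollary 8.15]{castro}. He also observes that the exponential change would use $m(m+1)/2$ queries if nothing were kept between outputs. We ask how much of the storage can be removed, and whether some nonaffine changes need very little of it.

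Tradeoffs of this kind have a long history. Tompa~\cite{tompa}, Yesha~\cite{yesha}, and Abrahamson~\cite{abrahamson} prove them for Fourier transforms and other algebraic problems, the last two by the method of Borodin and Cook~\cite{borodincook}. Beame, Kornerup, and Whitmeyer~\cite{bkw} extend Abrahamson's bounds to quantum algorithms. For a fixed matrix, the general theorems of~\cite{abrahamson,bkw} assume that every small set of rows keeps a large rank after many columns are deleted. The model closest to ours is that of Andersson and Yehudayoff~\cite{andersson}. They study continuous algorithms that multiply by a fixed power series while reading each input once, and they show that bounded memory suffices exactly for rational series. We take from these works the division of a computation into stretches and the comparison of memory with rank. The difficulty here is to establish the ranks. The Taylor coefficients of a smooth change are arbitrary, and a given row of the composition matrix can have only two nonzero entries even when $\chi''(b)\ne0$.

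We consider simulations that produce one derivative of $g$ in each round and pass $S$ real numbers to the next round. Queries may be adaptive, at any nodes and of any orders. Since arbitrary rules can encode a vector in one real number, we require the execution to be continuous on some open set of inputs. Every program built from arithmetic operations and comparisons has this property. Let $T(m,S)$ be the least worst-case number of queries when the derivatives are produced in increasing order.

Suppose that $\chi$ has a nonzero derivative of order at least two at $b$, and let $d+1$ be the least such order. Our main result, Theorem~\ref{thm:main}, states that
\[
m+\frac{m^2}{48(2S+d)}\le T(m,S)\le m+\frac{m^2}{2(S+1)}
\qquad\text{for } m\ge6(2S+d).
\]
No other property of $\chi$ is used, and the dependence of the lower bound on $d$ is optimal up to a constant factor. Hence composition has no analogue of the rational series: bounded memory gives a linear number of queries only if the Taylor series of $\chi$ is affine. The lower bound also holds on average, for arbitrary rules, when the data range over a finite alphabet and memory is measured by the number of states.

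The proof starts from the fact, used in~\cite[Lemma 9.8]{castro}, that each diagonal of the normalized composition matrix is given by a polynomial. We slide a whole square block along the diagonal and show that its determinant is a nonzero polynomial in the position. Every loss of rank produces a root of corresponding multiplicity, so the total loss is bounded by the degree. Counting rank deficiencies through the roots of a determinant is a device of Guruswami and Kopparty~\cite{gk}, who apply it to Wronskians.

We complement this theorem in two directions. First, we determine $T(m,S)$ exactly for $\chi(x)=e^x$ and $\chi(x)=x^D$, which include the exponential and quadratic examples of~\cite{castro}. The count $m$ is attainable precisely when $S\ge(m-1)/2$ for the exponential, and when $S\ge(m-1)/3$ for the square. Second, we let the simulation choose the order of its outputs. For nonaffine analytic changes the cost keeps the order $m+m^2/(S+1)$. For every smooth change with $d<\infty$ we prove a weaker bound, which exceeds $m$ by a power of $m$ whenever $S\le m^{1-\varepsilon}$.

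Section~\ref{sec:model} defines the model and relates memory to rank. Section~\ref{sec:blocks} estimates the ranks. Sections~\ref{sec:ordered} and~\ref{sec:free} treat increasing and arbitrary output order, respectively.

\section{Simulations with Bounded Memory}\label{sec:model}

\subsection{Conventions and Composition Coefficients}

Throughout, $m\ge1$ and $S\ge0$ are integers. We write $[m]=\{1,\ldots,m\}$ and $x_+=\max\{x,0\}$. For integers $t<t'$, we put $(t,t']=\{t+1,\ldots,t'\}$. The submatrix of $B$ with rows in $G$ and columns in $C$ is denoted by $B[G,C]$.

Fix a $C^\infty$ diffeomorphism $\chi:J\to K$ between open intervals and a point $b\in J$. Put $a=\chi(b)$ and $c=\chi'(b)\ne0$. Define a formal power series $u$, with $u(0)=1$, by
\[
\sum_{n\ge1}\frac{\chi^{(n)}(b)}{n!}z^n=cz\,u(z).
\]
For $f\in C^\infty(K)$, write $g=f\circ\chi$ and $y_k=f^{(k)}(a)$. Fa\`a di Bruno's formula reads
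\begin{equation}\label{eq:B}
g^{(r)}(b)=\sum_{k=1}^rB_{r,k}\,y_k,
\qquad
B_{r,k}=\frac{r!}{k!}c^k[z^r](zu)^k=\frac{r!}{k!}c^kp_{r-k}(k),
\end{equation}
where $p_n$ is the polynomial
\[
p_n(X)=[z^n]u(z)^X=\sum_{l=0}^n\binom Xl[z^n](u-1)^l.
\]
We set $B_{r,k}=0$ for $k>r$. The matrix $B$ is lower triangular and $B_{r,r}=c^r\ne0$.

Let $d$ be the order of vanishing of $u-1$, with $d=\infty$ if $u=1$. If $d<\infty$, then $u=1+u_dz^d+\cdots$ with $u_d\ne0$. Only the terms with $l\le n/d$ contribute to $p_n$, and therefore
\begin{equation}\label{eq:leading}
\lim_{X\to+\infty}X^{-n/d}p_n(X)=e_n:=
\begin{cases}
u_d^{\,n/d}/(n/d)!,&d\mid n,\\
0,&d\nmid n.
\end{cases}
\end{equation}

\subsection{Rounds, Memory, and Cost}

As in~\cite{castro}, a query is a pair $(x,k)$, formed by a node and an order, and its response is $f^{(k)}(x)$.

\begin{definition}[Simulation by rounds]\label{def:sim}
A \emph{simulation with memory $S$} consists of an initial state $\sigma_0\in\N\times\R^S$ and $m$ deterministic query procedures, called \emph{rounds}, all fixed independently of $f$. Round $j$ receives only the state $\sigma_{j-1}$. It makes finitely many adaptive queries, emits a pair $(r_j,g^{(r_j)}(b))$, and produces a state $\sigma_j\in\N\times\R^S$. For every $f\in C^\infty(K)$, the emitted values must be correct and $(r_1,\ldots,r_m)$ must be a permutation of $[m]$. The simulation is \emph{ordered} if $r_j=j$ for all $j$ and $f$.
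\end{definition}

The workspace within a round and the integer component of the state are free. An emitted value occupies no memory, and a later round cannot consult it unless it was kept in the state.

\begin{definition}[Regularity and cost]\label{def:regular}
Give $C^\infty(K)$ the topology of locally uniform convergence of all derivatives. A simulation is \emph{regular} if there is a nonempty open set $\OO\subseteq C^\infty(K)$ on which:
\begin{enumerate}
\item[(a)] the emitted orders, the integer components of the states, and the number and orders of the queries of each round are constant;
\item[(b)] the nodes and the real components of the states are continuous functions of $f$.
\end{enumerate}
The \emph{cost} of a simulation is the supremum over $f$ of its number of queries. We denote by $T^*(m,S)$ the least cost of a regular simulation with memory $S$, and by $T(m,S)$ the least cost of an ordered one.
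\end{definition}

\begin{remark}[The role of regularity]
Some restriction is needed: using injections $\R^j\to\R$, one could always attain $m$ queries with $S=1$. On the other hand, consider a program that uses real constants, arithmetic operations, comparisons, and queries, and that terminates on every input. It has countably many finite execution paths, where a path also records the discrete data in (a). By induction along a path, the inputs that follow it form a locally closed set on which all registers are continuous. These sets are of type $F_\sigma$ and cover the Fr\'echet space $C^\infty(K)$. By Baire's theorem one of them has nonempty interior, so the program is regular.
\end{remark}

In~\cite{castro}, the input may also be defined only on an unknown subinterval of $K$. Allowing such inputs does not weaken our lower bounds. Our constructions query only at $a$, so they work whenever that subinterval contains $a$.

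\subsection{Memory and Rank}

For a given execution, let $Q_j$ be the set of $k\in[m]$ such that $(a,k)$ is queried in round $j$. A \emph{stretch} is a set $(t,t']$ of consecutive rounds. Its \emph{query set} is $Q_{t+1}\cup\cdots\cup Q_{t'}$.

\begin{lemma}[Rank of the unqueried part]\label{lem:rank}
Every regular simulation with memory $S$ has an execution with the following properties.
\begin{enumerate}
\item[(a)] For every $j$, we have $r_j\in Q_1\cup\cdots\cup Q_j$.
\item[(b)] If a stretch has query set $Q$ and emits all the orders in a set $G$, then
\[
\rank B[G,[m]\setminus Q]\le S.
\]
\end{enumerate}
In particular, $m\le T^*(m,S)\le T(m,S)$.
\end{lemma}

\begin{proof}
\proofstep{1. Perturbations invisible at other nodes.}
Consider in turn the finitely many nodes, as continuous functions on $\OO$. After shrinking $\OO$, each of them either equals $a$ identically or stays at distance greater than some fixed $\delta>0$ from $a$. Fix $f_0\in\OO$ and a smooth function $\beta$ that is supported in $(a-\delta,a+\delta)$ and equals one near $a$. For $v\in\R^m$, put
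\[
f_v(x)=f_0(x)+\beta(x)\sum_{k=1}^mv_k\frac{(x-a)^k}{k!}.
\]
Then $f_v\in\OO$ for $v$ in an open neighborhood $U$ of zero. The orders $r_j$ and the sets $Q_j$ are the same for all these inputs.

\proofstep{2. Indistinguishability within a stretch.}
Let $(t,t']$ have query set $Q$. Suppose that $v,v'\in U$ agree on $Q$ and lead to the same state $\sigma_t$. Every query made on $f_v$ during the stretch has the same response on $f_{v'}$. By induction on these queries, the two executions coincide throughout the stretch. By~\eqref{eq:B},
\begin{equation}\label{eq:same}
\sum_{k=1}^mB_{r_j,k}(v_k-v'_k)=0,\qquad t<j\le t'.
\end{equation}

\proofstep{3. Proof of (a) and (b).}
If (a) failed for $j$, we could apply~\eqref{eq:same} to the stretch $(0,j]$ and to two vectors differing only in coordinate $r_j$. This contradicts $B_{r_j,r_j}\ne0$.

For (b), let $C\subseteq[m]\setminus Q$ index a column basis of $B[G,[m]\setminus Q]$. By~\eqref{eq:same}, distinct vectors of $U$ supported in $C$ lead to distinct states $\sigma_t$. The integer component of $\sigma_t$ is constant on $U$. We therefore have a continuous injection of a nonempty open subset of $\R^{|C|}$ into $\R^S$, and invariance of domain gives $|C|\le S$.
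\end{proof}

\section{Ranks of Blocks of the Composition Matrix}\label{sec:blocks}

Assume $d<\infty$, and let $s\le L$ be positive multiples of $d$. A set $\NN\subseteq\{0,\ldots,L-1\}$ is \emph{balanced} if it has exactly $s/d$ elements in each residue class modulo $d$. A uniformly chosen balanced set contains each element of $\{0,\ldots,L-1\}$ with probability $s/L$. For an integer $t\ge L$, write $t-\NN=\{t-n:n\in\NN\}$ and define
\[
\kappa(t,\NN)=s-\rank B\bigl[(t,t+s],\,t-\NN\bigr].
\]

\begin{lemma}[Total loss of rank along the diagonal]\label{lem:corank}
For a uniformly chosen balanced set $\NN$,
\[
\sum_{t\ge L}\E\,\kappa(t,\NN)\le\frac{s(s+L)}{2d}.
\]
\end{lemma}

\begin{proof}
\proofstep{1. A polynomial matrix.}
Fix a balanced set $\NN$ and consider the $s\times s$ matrix
\[
M(X)=\bigl(p_{i+n}(X-n)\bigr)_{1\le i\le s,\ n\in\NN}.
\]
By~\eqref{eq:B}, $M(t)$ is obtained from $B[(t,t+s],t-\NN]$ by multiplying rows and columns by nonzero numbers. Thus its rank is $s-\kappa(t,\NN)$. Put
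\[
\nu(\NN)=\frac1d\Bigl(\sum_{i=1}^si+\sum_{n\in\NN}n\Bigr).
\]
Dividing row $i$ by $X^{i/d}$ and column $n$ by $X^{n/d}$, we obtain from~\eqref{eq:leading}
\[
\lim_{X\to+\infty}X^{-\nu(\NN)}\det M(X)=\det(e_{i+n})_{i,n}.
\]

\proofstep{2. The limit is nonzero.}
The entry $e_{i+n}$ vanishes unless $d\mid i+n$. Since $\NN$ is balanced, the limiting matrix splits, after reordering, into $d$ square diagonal blocks of size $s'=s/d$. In the block of the residue $\alpha\in\{0,\ldots,d-1\}$, write $n=\alpha+dn'$ and $i=dl-\alpha$, with $1\le l\le s'$. Its entries are $u_d^{\,l+n'}/(l+n')!$.

Remove the powers of $u_d$ from the rows and columns, and multiply column $n'$ by $(s'+n')!$. The entry becomes $(s'+n')!/(l+n')!$, a monic polynomial in $n'$ of degree $s'-l$. Up to sign, the resulting determinant is the Vandermonde determinant of the distinct numbers $n'$. Hence every block is invertible, and $\det M$ is a nonzero polynomial of degree $\nu(\NN)$.

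\proofstep{3. Counting roots with multiplicity.}
Fix $t\ge L$. There is a constant invertible matrix $A$ such that $\kappa(t,\NN)$ rows of $AM(t)$ vanish. The corresponding rows of $AM(X)$ are divisible by $X-t$, so $(X-t)^{\kappa(t,\NN)}$ divides $\det M(X)$. It follows that $\sum_{t\ge L}\kappa(t,\NN)\le\nu(\NN)$. Finally,
\[
\E\,\nu(\NN)=\frac1d\Bigl(\frac{s(s+1)}2+\frac{s(L-1)}2\Bigr)=\frac{s(s+L)}{2d}.\qedhere
\]
\end{proof}

\section{The Tradeoff for Ordered Simulations}\label{sec:ordered}

\subsection{A Simulation by Partial Sums}

Let $D\in\N\cup\{\infty\}$ be the degree of the Taylor series $zu(z)$. We use the convention $t/\infty=0$ and define
\begin{equation}\label{eq:W}
W_D(m,S)=m+\sum_{\substack{0\le t<m\\ t\equiv m\ (\mathrm{mod}\ S+1)}}
\bigl(t-\lfloor t/D\rfloor-S\bigr)_+.
\end{equation}

\begin{proposition}[Upper bound]\label{prop:upper}
For every change $\chi$,
\[
T(m,S)\le W_D(m,S)\le m+\frac{m^2}{2(S+1)}.
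\]
\end{proposition}

\begin{proof}
\proofstep{1. Construction.}
The indices $t$ in~\eqref{eq:W} determine consecutive stretches $(t,t+S+1]$. They are preceded by at most $S$ rounds, in which round $r$ queries and stores $y_r$ and emits $g^{(r)}(b)$. We arrange that, at the start of the stretch $(t,t+S+1]$, the memory holds the values $y_k$ with $k\ge1$ and $t-S<k\le t$.

Round $t+1$ queries $y_{t+1}$ and the values $y_k$ with $\lfloor t/D\rfloor<k\le t-S$. Since $B_{r,k}=0$ for $r>Dk$, it now knows every $y_k$ with $k\le t+1$ that occurs in a row $r>t$. It emits $g^{(t+1)}(b)$ and replaces the memory by the $S$ partial sums
\[
\sum_{k\le t+1}B_{r,k}\,y_k,\qquad t+2\le r\le t+S+1.
\]
Each later round $r$ of the stretch queries $y_r$ and adds its contribution to all pending sums. It then emits the sum of index $r$, which is complete, and stores $y_r$ in its place. At the end of the stretch the memory holds $y_{t+2},\ldots,y_{t+S+1}$, as required.

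\proofstep{2. Count.}
The queries are fixed in advance and the states are linear in $f$, so the simulation is regular. Its cost is $W_D(m,S)$. The sum in~\eqref{eq:W} is at most
\[
\sum_{j\ge1}\bigl(m-j(S+1)\bigr)_+\le\int_0^\infty\bigl(m-x(S+1)\bigr)_+\,dx=\frac{m^2}{2(S+1)}.\qedhere
\]
\end{proof}

\subsection{The Lower Bound for Every Nonaffine Taylor Series}

For an ordered execution, put
\[
Q_j'=\{k\in Q_j:k<j\},\qquad R=\sum_{j=1}^m|Q_j'|.
\]
If the execution satisfies Lemma~\ref{lem:rank}(a), each $k\in[m]$ is queried in some round $j\le k$. These $m$ queries are not counted in $R$. Thus the execution makes at least $m+R$ queries.

\begin{theorem}[Memory--query tradeoff]\label{thm:main}
Suppose that $d<\infty$ and $m\ge6(2S+d)$. Then
\[
m+\frac{m^2}{48(2S+d)}\le T(m,S)\le m+\frac{m^2}{2(S+1)}.
\]
For $\chi(x)=x+x^{d+1}$ near $b=0$, we also have $T(m,S)\le m+3m^2/(2(2S+d))$.
\end{theorem}

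\begin{proof}
\proofstep{1. Choice of parameters.}
Let $s$ be the least multiple of $d$ greater than $2S$. Then $d\le s\le2S+d\le m/6$. Put $L_0=(m-2s)/4$, so that $L_0\ge m/6\ge s$. Let $L$ be a multiple of $d$ nearest to $L_0$. Then $s\le L\le m-s$ and
\begin{equation}\label{eq:L}
L(m-2s-2L)=2L_0^2-2(L-L_0)^2\ge\frac{m^2}{18}-\frac{d^2}2\ge\frac{m^2}{24}.
\end{equation}

\proofstep{2. One stretch.}
Take a regular ordered simulation and the execution given by Lemma~\ref{lem:rank}. For $L\le t\le m-s$, let
\[
\rho_t=\rank B\bigl[(t,t+s],\,[m]\setminus(Q_{t+1}\cup\cdots\cup Q_{t+s})\bigr].
\]
Let $\NN$ be balanced. All elements of $t-\NN$ are at most $t$, so those queried in a round $j>t$ belong to $Q_j'$. Deleting a column lowers the rank by at most one. Hence
\[
s-\kappa(t,\NN)\le\rho_t+\sum_{j=t+1}^{t+s}|Q_j'\cap(t-\NN)|.
\]

\proofstep{3. Averaging.}
The expectation of $|Q_j'\cap(t-\NN)|$ is at most $(s/L)|Q_j'|$. Each round $j$ occurs for at most $s$ values of $t$. Summing over $t$ and applying Lemma~\ref{lem:corank}, we obtain
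\begin{equation}\label{eq:master}
\sum_{t=L}^{m-s}(s-\rho_t)-\frac{s(s+L)}{2d}\le\frac{s^2}L\,R.
\end{equation}
By Lemma~\ref{lem:rank}(b), $\rho_t\le S<s/2$. The left-hand side is therefore at least $s(m-2s-2L)/2$, and~\eqref{eq:L} gives
\[
R\ge\frac{L(m-2s-2L)}{2s}\ge\frac{m^2}{48s}\ge\frac{m^2}{48(2S+d)}.
\]

\proofstep{4. Upper bounds.}
The general upper bound is Proposition~\ref{prop:upper}. For $x+x^{d+1}$, the entry $B_{r,k}$ vanishes unless $d\mid r-k$. Computing each row separately, without memory, costs at most $\sum_{r\le m}(1+(r-1)/d)\le m+m^2/(2d)$. The last assertion follows from the two upper bounds and $2S+d\le3\max\{S+1,d\}$.
\end{proof}

\begin{corollary}[Dichotomy for the memory]\label{cor:dichotomy}
If $\chi^{(n)}(b)=0$ for all $n\ge2$, then $T(m,0)=m$ for every $m$. Otherwise, $T(m,S)$ is bounded above and below, for all $m$ and $S$, by positive multiples of $m+m^2/(S+1)$, with constants depending only on $d$. In this case $T(m,S)=m$ forces $S>(m-6d)/12$.
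\end{corollary}

\begin{proof}
In the first case $B$ is diagonal. In the second, Theorem~\ref{thm:main} covers the range $m\ge6(2S+d)$, because $2S+d\le2d(S+1)$, and it shows that $T(m,S)>m$ there. Outside that range we have $m^2/(S+1)\le12dm$, and it suffices to use $T(m,S)\ge m$ and Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Finite Alphabets and Arbitrary Rules}

Regularity can be dropped if memory is measured by counting states. Let $Y\subset\R$ be a finite set with $N\ge2$ elements. In this subsection the input is a vector $y\in Y^m$, a query returns one of its coordinates, and round $r$ must emit $\sum_kB_{r,k}y_k$. The rules are arbitrary.

\begin{corollary}[Average cost with finitely many states]\label{cor:finite}
Suppose that $d<\infty$, that $m\ge6(2S+d)$, and that at most $N^S$ states can occur after each round. Then the average number of queries over $y\in Y^m$ is at least $m+m^2/(48(2S+d))$.
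\end{corollary}

\begin{proof}
Since $B_{k,k}\ne0$ and $N\ge2$, every execution queries $y_k$ by round $k$, and thus makes at least $m+R$ queries. Inequality~\eqref{eq:master} holds for arbitrary sets $Q_j$ and is linear in $R$ and the $\rho_t$. It therefore suffices to show that each $\rho_t$ has average at most $S$. We use the counting argument of~\cite{borodincook,abrahamson}.

Fix a state $\sigma$. Classify the inputs with $\sigma_t=\sigma$ by their list of queries and responses in the stretch $(t,t+s]$. Each list defines a set $C\subseteq Y^m$, obtained by fixing the queried coordinates, and different lists define disjoint sets. The list also determines $\rho_t$ and the emitted values. These values impose $\rho_t$ independent affine equations on the free coordinates, so the class has at most $|C|N^{-\rho_t}$ elements. Consequently,
\[
\sum_{y:\ \sigma_t=\sigma}N^{\rho_t(y)}\le N^m.
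\]
Summing over $\sigma$ shows that $N^{\rho_t}$ has average at most $N^S$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Exact Costs for the Exponential and the Powers}

In this subsection, either $\chi(x)=x^D$ on $(0,\infty)$, with an integer $D\ge2$, or $\chi(x)=e^x$ and $D=\infty$. The point $b$ is arbitrary.

\begin{lemma}[Combinations of rows]\label{lem:rolle}
For these changes and every integer $t\ge0$, a nontrivial linear combination of rows of $B$ with indices greater than $t$ has at least $t+1-\lfloor t/D\rfloor$ nonzero entries.
\end{lemma}

\begin{proof}
\proofstep{1. Generating polynomials.}
Changing $b$ only rescales the rows and columns of $B$, so we may assume $a=1$. Let $\theta=\xi\,d/d\xi$. Applying~\eqref{eq:B} to $f(x)=e^{\xi x}$ gives
\[
e^\xi\sum_kB_{r,k}\xi^k=\partial_x^re^{\xi\chi(x)}\big|_{x=b}.
\]
For the exponential, the right-hand side is $\theta^re^\xi$. For the power it is $\prod_{i=0}^{r-1}(D\theta-i)e^\xi$, because $x^r\partial_x^r=\prod_{i=0}^{r-1}(x\partial_x-i)$. In both cases, the entries of the combination are the coefficients of a nonzero polynomial $P$ satisfying
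\[
e^\xi P(\xi)=\prod_{i=0}^t(\theta-i/D)\bigl(e^\xi P_0(\xi)\bigr)
\]
for some polynomial $P_0$.

\proofstep{2. Counting negative zeros.}
Put $q=\lfloor t/D\rfloor+1$. The factors commute, and $q$ of them have product $\theta(\theta-1)\cdots(\theta-q+1)=\xi^q(d/d\xi)^q$. Applying these first, we obtain $\xi^qe^\xi$ times a polynomial.

Each remaining factor is $\theta-\alpha$ with $\alpha<q$, and it preserves this form. If $F\ne0$ has this form, then $|\xi|^{-\alpha}F$ tends to zero at both ends of $(-\infty,0)$. Moreover, $\theta(|\xi|^{-\alpha}F)=|\xi|^{-\alpha}(\theta-\alpha)F$. By Rolle's theorem, $(\theta-\alpha)F$ has more distinct negative zeros than $F$. Hence $P$ has at least $t+1-q$ negative zeros. By Descartes' rule of signs, it has at least $t+2-q$ nonzero coefficients.
\end{proof}

\begin{theorem}[Exact tradeoff]\label{thm:exact}
For the exponential and the powers above, $T(m,S)=W_D(m,S)$ for all $m$ and $S$. In particular, uniformly in $S$,
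\[
T(m,S)=\Bigl(1-\frac1D\Bigr)\frac{m^2}{2(S+1)}+O(m),
\]
and $T(m,S)=m$ if and only if $S\ge(m-1)(1-1/D)/(2-1/D)$.
\end{theorem}

\begin{proof}
Take a regular ordered simulation and the execution given by Lemma~\ref{lem:rank}. Let $t$ be an index in~\eqref{eq:W}, and let $Q$ be the query set of $(t,t+S+1]$. The $S+1$ rows of this stretch have rank at most $S$ outside $Q$, so some nontrivial combination of them is supported in $Q$. At most $S+1$ of its nonzero entries have index greater than $t$. By Lemma~\ref{lem:rolle}, at least $t-\lfloor t/D\rfloor-S$ elements of $Q$ are at most $t$, and all of these are counted in $R$. The stretches are disjoint, so $m+R\ge W_D(m,S)$. Proposition~\ref{prop:upper} gives equality.

The sum in~\eqref{eq:W} has at most $m/(S+1)$ terms, each within $S+1$ of $(1-1/D)t$. This yields the asymptotic formula. Finally, $t-\lfloor t/D\rfloor=\lceil(1-1/D)t\rceil$ is nondecreasing in $t$. Hence the sum vanishes exactly when $(1-1/D)(m-S-1)\le S$.
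\end{proof}

Since $W_D\le W_\infty$, the exponential has the largest cost $T(m,S)$ among all smooth changes, for every $m$ and $S$.

\section{Simulations with Arbitrary Output Order}\label{sec:free}

When the simulation chooses the order of its outputs, the rows emitted in a stretch need not be consecutive. We give two ways of handling such sets of rows.

\subsection{Smooth Changes}

The first argument applies Lemma~\ref{lem:corank} at several scales. At one of them, a substantial part of any given set of rows is concentrated in short intervals.

\begin{theorem}[A superlinear bound in any order]\label{thm:smooth}
Suppose that $d<\infty$, and let $h\ge2$ be an integer. There is $\gamma>0$, depending only on $d$ and $h$, such that for all $m$ and $S$,
\[
T^*(m,S)\ge\gamma\,\frac{m^{1+1/h}}{(S+1)^{1/(h-1)}}.
\]
\end{theorem}

\begin{proof}
\proofstep{1. Scales.}
Put
\[
H=12h,\qquad q=\bigl\lfloor(m/d)^{1/h}/H\bigr\rfloor,\qquad
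s=\bigl\lceil(4S+4)^{h/(h-1)}\bigr\rceil.
\]
If $q=0$ or $m<2s$, the assertion follows from $T^*(m,S)\ge m$ for small $\gamma$. Assume that neither holds. Define $\Delta_i=d(Hq)^i$ for $0\le i\le h$, and $L_i=q\Delta_i$ for $0\le i<h$. Then $L_i=\Delta_{i+1}/H\le m/H$.

Choose $o$ uniformly in $\{0,\ldots,\Delta_h-1\}$. The \emph{intervals of level $i$} are the sets $(t,t+\Delta_i]$ with $t\equiv o\pmod{\Delta_i}$. They form nested partitions of the integers. For $i<h$, call such an interval \emph{admissible} if $(t-L_i,t+\Delta_i]$ is contained both in $[m]$ and in a single interval of level $i+1$.

\proofstep{2. Reliable rows.}
Let $I=(t,t+\Delta_i]$ be admissible. For each balanced set $\NN\subseteq\{0,\ldots,L_i-1\}$ of size $\Delta_i$, fix a row basis of $B[I,t-\NN]$. Call $r\in I$ \emph{reliable at level $i$} if it belongs to this basis for at least half of the sets $\NN$. Rows of inadmissible intervals are regarded as unreliable.

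A row $r\in[m]$ in an inadmissible interval lies among the first $L_i$ elements of an interval of level $i+1$, or among the first $2L_i$ or the last $L_i$ elements of $[m]$. On average over $o$, there are at most $4m/H$ such rows.

An admissible interval has at most $2\,\E\,\kappa(t,\NN)$ unreliable rows, and a given $t$ satisfies $t\equiv o\pmod{\Delta_i}$ with probability $1/\Delta_i$. By Lemma~\ref{lem:corank}, the average number of these rows is at most $(\Delta_i+L_i)/d\le2m/H$.

Summing over the $h$ levels gives at most $6hm/H=m/2$. We may therefore fix $o$ so that at least $m/2$ rows are reliable at every level $i<h$.

\proofstep{3. A rank estimate at each level.}
Let $G$ consist of $s$ such rows, and suppose that $Q\subseteq[m]$ satisfies $\rank B[G,[m]\setminus Q]\le S$. Fix $i<h$. Since $B$ is lower triangular,
\[
S\ge\sum_{I'}\rank B\bigl[G\cap I',\,(I'\cap[m])\setminus Q\bigr],
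\]
where $I'$ runs over the intervals of level $i+1$ that meet $G$.

In each $I'$, choose an interval $I=(t,t+\Delta_i]$ of level $i$ that maximizes $|G\cap I|$, and call this maximum $\mu(I')$. The interval $I$ is admissible. The rows of $G$ in the basis chosen for $\NN$ are independent on the columns $t-\NN$, and their expected number is at least $\mu(I')/2$. These columns lie in $I'\cap[m]$, and the expected number of them in $Q$ is at most $|Q\cap I'|/q$. The term of $I'$ is thus at least $\mu(I')/2-|Q\cap I'|/q$.

For $r\in G$, let $n_i(r)$ be the number of elements of $G$ in the interval of level $i$ containing $r$. If $r\in G\cap I'$, then $n_i(r)\le\mu(I')$ and $n_{i+1}(r)=|G\cap I'|$. Therefore
\begin{equation}\label{eq:level}
S+\frac{|Q|}q\ge\frac12\sum_{I'}\mu(I')\ge\frac12\sum_{r\in G}\frac{n_i(r)}{n_{i+1}(r)}.
\end{equation}

\proofstep{4. Averaging over the levels.}
For each $r$, the product of the $h$ ratios in~\eqref{eq:level} is $n_0(r)/n_h(r)\ge1/s$. Their arithmetic mean is therefore at least $s^{-1/h}$. Averaging~\eqref{eq:level} over $i$ gives
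\[
S+\frac{|Q|}q\ge\frac12s^{1-1/h}\ge2S+2,
\]
and so $|Q|\ge q(S+1)$.

The execution of Lemma~\ref{lem:rank} contains $\lfloor m/(2s)\rfloor\ge m/(4s)$ disjoint stretches, each emitting $s$ rows that are reliable at every level. It makes at least $mq(S+1)/(4s)$ queries. Since $q\ge(m/d)^{1/h}/(2H)$ and $s\le32(S+1)^{h/(h-1)}$, the theorem follows.
\end{proof}

If $0<\varepsilon<1$ and $S\le m^{1-\varepsilon}$, the choice $h=\lceil2/\varepsilon\rceil$ gives a lower bound of order $m^{1+1/(h(h-1))}$.

\subsection{Analytic Changes}

The second argument uses Tur\'an's lemma in the following form; see Nazarov~\cite{nazarov}. For each nondegenerate arc $\Gamma$ of a circle $|w|=\varrho$, there is $A>1$ such that every polynomial $P$ with $n$ nonzero coefficients satisfies
\begin{equation}\label{eq:turan}
\max_{|w|=\varrho}|P(w)|\le A^n\sup_{w\in\Gamma}|P(w)|.
\end{equation}

\begin{lemma}[Combinations of the last rows]\label{lem:code}
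Suppose that $d<\infty$ and that $u$ has positive radius of convergence. There is $\varepsilon\in(0,1/2]$ such that, for all large $m$, every nontrivial linear combination of the rows $m-i$ of $B$, $0\le i\le\varepsilon m$, has more than $\varepsilon m$ nonzero entries.
\end{lemma}

\begin{proof}
\proofstep{1. Lagrange inversion.}
Write the compositional inverse of $zu(z)$ as $Z(w)=we^{-\ell(w)}$, with $\ell(0)=0$. The function $\ell$ is holomorphic near zero, and it is not constant because $u\ne1$. By Lagrange inversion, for $r,k\in[m]$,
\begin{equation}\label{eq:lagrange}
[z^r](zu)^k=\frac kr[w^{r-k}]e^{r\ell(w)}=\frac kr[w^{m-k}]\,e^{m\ell(w)}Z(w)^{m-r}.
\end{equation}
Let $1\le\Delta<m$, and take a nontrivial combination of the rows $m-\Delta,\ldots,m$, with $n$ nonzero entries. By~\eqref{eq:B} and~\eqref{eq:lagrange}, there is a polynomial $\Lambda\ne0$ of degree at most $\Delta$ such that the Taylor polynomial $P$ of order $m-1$ of
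\[
F(w)=e^{m\ell(w)}\Lambda(Z(w))
\]
has exactly $n$ nonzero coefficients.

\proofstep{2. The truncation error.}
Fix $\varrho>0$ such that $\ell$ is holomorphic and $|\ell|\le1/4$ on $|w|\le e\varrho$. On this disc, $|Z|\le4\varrho$. Normalize $\Lambda$ by $\max_{|z|\le4\varrho}|\Lambda(z)|=1$. Then $|F|\le e^{m/4}$ on the disc, and Cauchy's estimates give
\[
|F(w)-P(w)|\le e^{m/4}\sum_{j\ge m}e^{-j}\le1,\qquad |w|=\varrho.
\]

\proofstep{3. Two arcs.}
On $|w|=\varrho$, the function $\operatorname{Re}\ell$ has mean zero and does not vanish identically. Fix $\eta>0$ and nondegenerate closed arcs $\Gamma_+$ and $\Gamma_-$ on which $\operatorname{Re}\ell\ge\eta$ and $\operatorname{Re}\ell\le0$, respectively. On $\Gamma_-$ we have $|P|\le2$.

The set $Z(\Gamma_+)$ is compact and connected, with diameter $\delta>0$. By projecting it onto the line through two points at distance $\delta$, we find $z_0,\ldots,z_\Delta\in Z(\Gamma_+)$ with $|z_i-z_j|\ge\delta|i-j|/\Delta$. Lagrange interpolation at these points yields
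\[
1\le\max_i|\Lambda(z_i)|\sum_{j=0}^\Delta\frac{(8\varrho\Delta/\delta)^\Delta}{j!\,(\Delta-j)!}
\le C^\Delta\max_i|\Lambda(z_i)|,\qquad C=\frac{16e\varrho}\delta>1.
\]
Thus $|P|\ge e^{\eta m}C^{-\Delta}-1$ at some point of $\Gamma_+$.

\proofstep{4. Conclusion.}
Applying~\eqref{eq:turan} to $\Gamma_-$, we obtain $e^{\eta m}\le3A^nC^\Delta$. The constants $\eta$, $A$, and $C$ do not depend on $m$, $\Delta$, or $\Lambda$. Take $\varepsilon=\min\{1/2,\eta/(2\log(AC))\}$ and $\Delta=\lfloor\varepsilon m\rfloor$. If $n\le\varepsilon m$, then $e^{\eta m/2}\le3$, which fails for large $m$.
\end{proof}

\begin{theorem}[The full tradeoff in any order]\label{thm:analytic}
Suppose that the Taylor series of $\chi$ at $b$ has positive radius of convergence and is not affine. There is $\gamma>0$, depending on $\chi$ and $b$, such that for all $m$ and $S$,
\[
\gamma\Bigl(m+\frac{m^2}{S+1}\Bigr)\le T^*(m,S)\le m+\frac{m^2}{2(S+1)}.
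\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Let $m$ be large. The execution of Lemma~\ref{lem:rank} contains $\lfloor\varepsilon m/(S+1)\rfloor$ disjoint stretches, each emitting $S+1$ of the rows in Lemma~\ref{lem:code}. In each stretch, some nontrivial combination of these rows is supported in the query set, which therefore has more than $\varepsilon m$ elements. Hence
\[
T^*(m,S)\ge\frac{\varepsilon^2m^2}{S+1}-\varepsilon m.
\]
Together with $T^*(m,S)\ge m$, this proves the lower bound for large $m$. Decreasing $\gamma$ covers the remaining values.
\end{proof}

\subsection{Scope of the Results}

The constants of Lemma~\ref{lem:code} must depend on the change. Given $m\ge2$, take $\ell(w)=m^{-1}\log(1+w)$. Then $d=1$, but~\eqref{eq:lagrange} shows that row $m$ has only two nonzero entries. Theorem~\ref{thm:main} has absolute constants because Lemma~\ref{lem:corank} controls the ranks on average along the diagonal.

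For a divergent Taylor series and arbitrary output order, we have proved only Theorem~\ref{thm:smooth}. We do not know whether the order $m+m^2/(S+1)$ persists in that case. Nor have we determined the best constant in Theorem~\ref{thm:main}. All the bounds concern exact reconstruction of the $m$ derivatives. They count queries and the storage between outputs, and do not count arithmetic operations.

\section{Conclusions}

With unlimited storage, the first $m$ derivatives of a composition cost $m$ queries for every change of variables. We have shown that a regular ordered simulation can attain this count only with memory linear in $m$, unless all higher derivatives of the change vanish at the point. With $S$ real numbers of memory, every other change has cost of order $m+m^2/(S+1)$. Thus the storage used by the simulation of~\cite{castro} on this block can be reduced only by a constant factor without additional queries.

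For the exponential and the integer powers, the simulation by partial sums is exactly optimal among regular ordered simulations. Reordering the outputs gains at most a constant factor for an analytic change. For any smooth change with a nonaffine Taylor series, it cannot restore a linear cost with memory $m^{1-\varepsilon}$.

\begin{thebibliography}{9}

\bibitem{abrahamson}
K.~Abrahamson, \emph{Time-space tradeoffs for algebraic problems on general sequential machines}, J. Comput. System Sci. \textbf{43} (1991), 269--289.

\bibitem{andersson}
J.~D.~Andersson and A.~Yehudayoff, \emph{On the space complexity of online convolution}, arXiv:2505.00181.

\bibitem{bkw}
P.~Beame, N.~Kornerup, and M.~Whitmeyer, \emph{Quantum time-space tradeoffs for matrix problems}, arXiv:2401.05321.

\bibitem{borodincook}
A.~Borodin and S.~Cook, \emph{A time-space tradeoff for sorting on a general sequential model of computation}, SIAM J. Comput. \textbf{11} (1982), 287--297.

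\bibitem{castro}
R.~A.~Castro Mar\'in, \emph{Sharp query bounds and optimal faithful simulation under smooth changes of variables}, arXiv preprint, November 2026.

\bibitem{gk}
V.~Guruswami and S.~Kopparty, \emph{Explicit subspace designs}, Combinatorica \textbf{36} (2016), 161--185.

\bibitem{nazarov}
F.~L.~Nazarov, \emph{Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type}, St. Petersburg Math. J. \textbf{5} (1994), 663--717.

\bibitem{tompa}
M.~Tompa, \emph{Time-space tradeoffs for computing functions, using connectivity properties of their circuits}, J. Comput. System Sci. \textbf{20} (1980), 118--132.

\bibitem{yesha}
Y.~Yesha, \emph{Time-space tradeoffs for matrix multiplication and the discrete Fourier transform on any general sequential random-access computer}, J. Comput. System Sci. \textbf{29} (1984), 183--197.

\end{thebibliography}

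\end{document}
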